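# THE PRICE OF RANDOM ASYNCHRONY IN ONLINE CONSENSUS PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online consensus among $N$ nodes that pay a convex cost in every slot but reach a master node only about once every $\tau$ slots, at random times that they do not control. Existing analyses give regret of order $\sqrt{\tau T}$ or more over $T$ slots. For costs on $\mathbb R^m$ that do not depend on the schedule, we prove that the minimax expected regret is, up to one logarithmic factor,
$$\sqrt T+\min\Big\{\sqrt{\tau T},\ \tau\sqrt m+\big(\tau^2T\sqrt m/N\big)^{1/3}\Big\}.$$
When the nodes wake up independently, each of them can even reproduce the action distribution of a synchronous learner. For fixed $m$ and $\tau$, the regret is then at most $\sqrt{T+\operatorname{polylog}T}$, against the synchronous optimum $\sqrt T$, and the total squared violation of the consensus constraints is polylogarithmic.

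***Index Terms*—** Distributed consensus, online learning, asynchronous networks, minimax regret.

## 1. INTRODUCTION

Sensors and mobile devices keep collecting data and taking decisions while they are disconnected. Their chances to communicate are set by harvested energy, link outages or a scheduler. When such devices learn a common model online, information goes stale twice: the master node holds old reports, and each node holds an old reply. This paper determines how much regret this staleness must cost.

Matamoros [1] extended the online ADMM of [2] to this setting. For idle periods bounded by $\tau$, that work bounds the regret on the objective by $O(\tau^2\sqrt T)$ per node. It also observes numerically that energy harvesting and random scheduling increase the regret, and leaves the consensus constraints for future analysis. The theory of delayed feedback [3, 4, 5] and its multi-agent versions [6, 7] lead to the rate $\sqrt{\tau T}$, which is optimal for a fixed delay. Random availability is studied in [8], in a gossip model where idle agents pay no cost, with bounds that multiply $\sqrt T$ by negative powers of the activity probability. Two other lines of work are closer in method. Kanade, Liu and Radunović [9] showed that a protocol can win back regret from an oblivious adversary by communicating intensively in randomly chosen phases. Lazy algorithms [10, 11] preserve the distribution of exponential weights while rarely changing action, and we take our synchronous benchmark from [11]. However, the protocol in [9] decides when to synchronize the whole network, and a lazy learner sees every cost immediately.

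In this paper the schedule is imposed, and the master node may never know the current global cost. We first determine the minimax regret in all four parameters $T,\tau,N,m$, up to a logarithm, for a class of schedules that includes both scenarios simulated in [1]. The factor $\sqrt\tau$ disappears for long horizons, and a cube-root term, caused by the two unsynchronized hops, appears for intermediate ones. We then show that for independent nodes the *difference* between the asynchronous and synchronous minimax regrets tends to zero, and we bound the consensus violation. The algorithms rely on sampling instead of ADMM. Their main ingredient is an unbiased extrapolation, applied on both hops, of the probability distribution that a synchronous network would use.

## 2. SYSTEM MODEL

The network has a master node and $N\ge2$ nodes, indexed by $\mathcal N=\{1,\dots,N\}$. Node $i$ has a convex cost $f_{i,t}:\mathcal X\to\mathbb R$ in slot $t$, where $\mathcal X\subset\mathbb R^m$. The batch consensus problem is
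$$\min_{\{x_i\in\mathcal X\},\,z}\ \sum_{t=1}^T\sum_{i=1}^Nf_{i,t}(x_i)\qquad\text{s.t. }x_i=z\quad\forall i.\tag{1}$$
A convex Lipschitz regularizer $h$ can be included by adding $h/N$ to every cost. We write
$$F_{i,t}=\sum_{r=1}^tf_{i,r},\qquad \bar f_t=\frac1N\sum_if_{i,t},\qquad \bar F_t=\frac1N\sum_iF_{i,t},$$
all of which are zero for $t\le0$.

For a function $g$, $\|g\|$ is its Lipschitz constant and $\mu(g)$ is its integral under $\mu$. For a signed measure $\nu$, $\|\nu\|_1$ is the total mass of $|\nu|$. The letter $C$ denotes universal constants, and $\lambda=\log(eT)$.

### 2.1. Synchronous exponential weights: Review

Given $\eta,\gamma>0$, let $\sigma=\eta/\gamma$ and $\beta=\gamma^2/\eta$, so that $\beta\sigma=\gamma$ and $\beta\sigma^2=\eta$. For a function $V$, let $\pi[V]$ be the probability distribution on $\mathcal X$ with density proportional to
$$\exp\big(-\beta V(x)-\|x\|_2^2/(2\sigma^2)\big).$$
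A synchronous network can draw its action for slot $t+1$ from $\pi_t=\pi[\bar F_t]$, as in [11].

If $V$ and $\mathcal X$ are convex, then $\mu=\pi[V]$ is the image of the Gaussian distribution with covariance $\sigma^2I$ under a 1-Lipschitz map [12]. Gaussian concentration therefore gives, for every Lipschitz $g$,
$$\mu\big(e^{g-\mu(g)}\big)\le e^{\sigma^2\|g\|^2/2},\qquad \operatorname{Var}_\mu(g)\le\sigma^2\|g\|^2.\tag{2}$$

### 2.2. Online operation

In slot $t$, node $i$ plays $x_{i,t}\in\mathcal X$ and the master node sets a consensus variable $z_t$. Node $i$ then learns the function $f_{i,t}$.

**Definition 1.** *The regret of node $j$ is*
$$R_j=\mathbb E\sum_{t=1}^T\bar f_t(x_{j,t})-\min_{u\in\mathcal X}\bar F_T(u),$$
*where the expectation is over the schedule and the algorithm. For a given distribution of the schedule, the minimax regret $R^\star$ is the infimum over algorithms of the supremum over costs of $\max_jR_j$.*

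Each node is thus judged on the global cost. The regret in [1] charges each node only its own cost, and can be kept at $N\sqrt T$ without any communication. We bound that regret too, in Section 4.

### 2.3. Asynchronous operation

At the end of slot $t$, the nodes in a random set $\mathcal A_t\subseteq\mathcal N$ send a message to the master node and then receive a reply. Message sizes are unrestricted. The other nodes are idle: they play and observe costs, but send and receive nothing.

Let $S_i(t)$ be the last slot up to $t$ in which node $i$ was active, or $0$ if there is none. For $1\le s\le t$, define
$$p_i(s,t)=\Pr\big(i\in\mathcal A_s\ \big|\ i\text{ is idle in slots }s+1,\dots,t\big)=\frac{\Pr(S_i(t)=s)}{\Pr(S_i(t)\le s)}$$
whenever the denominator is positive. In particular, $p_i(s,s)=\Pr(i\in\mathcal A_s)$.

## 3. ASYNCHRONOUS ONLINE CONSENSUS BY EXTRAPOLATION

We work under the following conditions.

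**Assumption 1.**

*(a) $\mathcal X$ is a compact convex subset of the unit ball, with nonempty interior.*

*(b) The costs are convex and 1-Lipschitz, and are fixed before the schedule is drawn.*

*(c) For some $1\le\tau\le T$, the schedule is of one of two types.*

- *(I) Independent nodes: the activity sequences of the $N$ nodes are mutually independent, and all $p_i(s,t)\ge1/\tau$.*
- *(II) Random scheduling: the sets $\mathcal A_t$ are independent and uniform among the subsets of size $N/\tau$.*

*(d) The horizon and the probabilities $p_i(s,t)$ are known.*

For Lipschitz constant $L$ and radius $D$, all regrets are multiplied by $LD$. Type (II) with $\tau=N$ is the scheduling of one node per slot in [1].

Type (I) allows heterogeneous nodes and dependence over time. It contains the i.i.d. on-off energy harvesting model of [1], with $\tau=1/p$. It also contains all independent *stationary* nodes that are never idle for $\tau$ consecutive slots, such as periodic nodes with independent uniform phases. Indeed, under stationarity the probability $\alpha_k$ that the last activity was exactly $k$ slots ago is nonincreasing in $k$. It vanishes for $k\ge\tau$, so $p_i(t-k,t)=\alpha_k/\sum_{l\ge k}\alpha_l\ge1/\tau$.

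For both types, the age $G_i(t)=t-S_i(t)$ satisfies
$$\Pr(G_i(t)\ge k)\le(1-1/\tau)^k,\qquad \mathbb EG_i(t)\le\tau-1,\qquad \mathbb EG_i(t)^2\le2\tau^2.\tag{3}$$

Let $\omega_i(t)=1/p_i(S_i(t),t)\in[1,\tau]$, with $\omega_i(t)=1$ if $S_i(t)=0$. For a deterministic sequence $\phi$ in a vector space, define
$$\mathcal E_{i,t}\phi=\phi(S)+(\omega_i(t)-1)\big(\phi(S)-\phi(S-1)\big),\qquad S=S_i(t).$$
This uses $\phi$ only up to the last active slot, yet on average it has no lag.

**Lemma 1.** *For $t\ge0$, $\mathbb E\,\mathcal E_{i,t}\phi=\phi(t)$.*

*Proof.* For $1\le s\le t$, we have $\mathbb E[(\omega_i(t)-1)\mathbf 1_{S=s}]=\Pr(S<s)$. The correction term therefore has mean $\sum_{s=1}^t\Pr(S<s)(\phi(s)-\phi(s-1))=\phi(t)-\mathbb E\phi(S)$. □

Ideally, a node $j$ with $S_j(t)=s$ and $\omega_j(t)=\omega$ would draw $x_{j,t+1}$ from
$$\mathcal E_{j,t}\pi=\pi_{s-1}+\omega(\pi_s-\pi_{s-1}).\tag{4}$$
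For i.i.d. activity, this is the splitting construction known from Markov chains [13]. There are two obstacles: (4) need not be a positive measure, and the master node knows neither $\pi_s$ nor $\pi_{s-1}$. We give two ways to overcome them. In both, a node that has never been active draws from $\pi_0$.

**Algorithm 1.** For type (I), the updates are as follows.

- Each node $i\in\mathcal A_s$ reports $F_{i,s}$ and $f_{i,s}$.
- For each $j\in\mathcal A_s$, the master node forms the convex functions
$$V=\frac1N\sum_{i}\mathcal E_{i,s-1}F_{i,\cdot}\,,\qquad g=\frac1N\sum_{i\in\mathcal A_s}\frac{f_{i,s}}{p_i(s,s)}.\tag{5}$$
It draws $X,X'$ independently from $\pi[V]$, and sends node $j$ these two points and the scalar $\xi=\beta(g(X')-g(X))$.
- As long as $S_j(t)=s$, node $j$ plays $x_{j,t+1}=X$ with probability $\frac12(1+\operatorname{clip}(\omega\xi))$, and $X'$ otherwise. Here $\omega=\omega_j(t)$, and $\operatorname{clip}$ is the projection onto $[-1,1]$.

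The recipient's own costs are known exactly. Hence, inside (5), node $j$ is treated as always active, with $S_j(r)=r$ and $p_j\equiv1$. The weight $\omega$ always refers to its true activity.

For type (II), no node is treated specially, and the master node uses (5) with $s-1$ in place of $s$, where $\mathcal A_0=\emptyset$. The final comparison of two samples resembles the proportional imitation rule of [14].

**Algorithm 2.** This algorithm, for type (I), extrapolates the distribution itself in every node's time index. For $\mathbf r\in\mathbb Z^N$, let $\pi\langle\mathbf r\rangle=\pi[\frac1N\sum_iF_{i,r_i}]$. Let $\nabla_i$ be the backward difference in $r_i$, and let $\mathcal E_{i,\cdot}$ act on the index $r_i$.

- Active nodes report all their past costs and receive everything that the master node knows.
- With $s=S_j(t)\ge1$ and $\omega=\omega_j(t)$, node $j$ forms the signed measure
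$$Y=\Big(\prod_i\mathcal E_{i,s-1}\Big)\pi+\omega\sum_{k\in\mathcal A_s}\frac1{p_k(s,s)}\Big(\prod_{i<k}\mathcal E_{i,s}\prod_{i>k}\mathcal E_{i,s-1}\Big)\nabla_k\pi\Big|_{r_k=s},\tag{6}$$
with the same convention for $j$ as in (5). This measure has total mass one.
- Node $j$ draws $x_{j,t+1}$ from the normalized positive part of $Y$.

The master node draws $z_1$ from $\pi_0$. It draws $z_{t+1}$ by the same rule as the nodes, with $s=t$, $\omega=1$ and no node treated specially.

### 3.1. Regret Analysis

Define
$$\Gamma=\min\Big\{\sqrt{\tau T},\ \tau\sqrt m+\Big(\frac{\tau^2T\sqrt m}{N}\Big)^{1/3}\Big\},\qquad H=\begin{cases}\tau(1+\lambda\tau/N)&\text{for type (I)},\\ \tau&\text{for type (II)}.\end{cases}$$
The first theorem identifies the minimax regret. Its upper bound uses Algorithm 1, run on frames of suitable length, or plain sampling from stale data when that is better.

**Theorem 1.** *Under Assumption 1,*
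$$R^\star\le C\big(\sqrt T+\lambda\Gamma\big).$$
*If $\mathcal X$ is the unit ball and $\Pr(i\in\mathcal A_t)\le K/\tau$ for all $i$ and $t$, then*
$$R^\star\ge c_K\big(\sqrt T+\Gamma\big),$$
*where $c_K>0$ depends only on $K$.*

*Proof.* See Appendix A. □

The lower bound applies with $K=1$ to i.i.d. on-off nodes, periodic nodes with uniform phases, and random scheduling. The second theorem shows that independent nodes can simulate the synchronous network.

**Theorem 2.** *Under Assumption 1 with a type (I) schedule, run Algorithm 2 with $\gamma=1/(3200H\sqrt\lambda)$ and $\eta=(T+4m\lambda/\gamma^2)^{-1/2}$. For every node $j$:*

*(a) For all $t\le T$, the distributions of $x_{j,t}$ and $z_t$ are within $T^{-4}$ of $\pi_{t-1}$ in $\|\cdot\|_1$.*

*(b) $R_j\le\sqrt{T+Cm\lambda^2H^2}$. If $\mathcal X$ is the unit ball and $m\ge3$, no algorithm can guarantee less than $\sqrt T$, even with all nodes always active.*

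*(c) $\sum_{t=1}^T\mathbb E\|x_{j,t}-z_t\|_2^2\le Cm\lambda H^2$.*

*Moreover, if $\tau$ is an integer and no node is ever idle for $\tau$ consecutive slots, then for any parameters with $\beta\le1/(336\tau^2)$ the distribution of $x_{j,t}$ is exactly $\pi_{t-1}$.*

*Proof.* See Appendix B. □

## 4. RESULTS AND DISCUSSION

We now specialize the theorems to the scenarios of [1], omitting logarithmic factors from the rates.

*Random scheduling.* With one node per slot, the cube-root term is at most $\sqrt T+N\sqrt m$ by the inequality of arithmetic and geometric means. The minimax regret is therefore
$$\sqrt T+\min\{\sqrt{NT},\,N\sqrt m\}.$$
For $T\ge mN^2$, polling one random node per slot attains the same order as polling all of them.

*Energy harvesting.* With activity probability $p$, the minimax regret is
$$\sqrt T+\min\Big\{\sqrt{T/p},\ \frac{\sqrt m}p+\Big(\frac{T\sqrt m}{Np^2}\Big)^{1/3}\Big\}.$$
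The cube-root term matters when $Np\ll1$, because fresh information then needs two rare activations in quick succession. For example, take $N=2$, $m=1$ and $T=\tau^3$. The optimal regret is $\tau^{5/3}$, strictly between the synchronous rate $\tau^{3/2}$ and the delayed rate $\tau^2$. In general, for large $\tau$, the synchronous rate is reached at $T\approx m\tau^2(1+\tau/N)^2$. When $m\ge T/\tau$, the rate $\sqrt{\tau T}$ cannot be improved.

*Long horizons.* On the unit ball with $m\ge3$, Theorem 2 gives, for independent nodes,
$$0\le R^\star-\sqrt T\le Cm\lambda^2H^2/\sqrt T,$$
which tends to zero for fixed $m$ and $\tau$. By part (a), the proof of (b) also bounds the expected regret on the objective used in [1]:
$$\mathbb E\sum_{t,i}f_{i,t}(x_{i,t})-N\min_u\bar F_T(u)\le N\sqrt{T+Cm\lambda^2H^2}.$$
Part (c) provides, for our algorithm, the consensus guarantee that [1] left open.

*Scope.* The guarantees are expectations over the schedule, and the costs must not depend on it. This restriction is necessary: if a node is known to be active exactly at the multiples of $\tau$, Appendix A.3 with $\ell=\tau$ and $\theta=0$ forces regret $\sqrt{\tau T}/13$. Nodes also report functions instead of iterates. For the sparse regression costs of [1] with bounded data, a report in Algorithm 1 takes $O(m^2)$ numbers, and a reply takes $2m+1$ numbers and two draws from a log-concave density. Algorithm 2, as written, takes time exponential in $N$.

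In conclusion, random asynchrony does not change the leading order of the regret, and with independent nodes its entire cost vanishes for long horizons. It remains open whether the logarithm in Theorem 1 can be removed, and whether gradient messages suffice.

## A. PROOF OF THEOREM 1

Let $\kappa_r^V$ denote the joint cumulant of order $r$ under $\pi[V]$, so that $\kappa_1^V$ is the mean and $\kappa_2^V$ the covariance. Differentiating the log-partition function gives
$$\frac{d}{du}\kappa_r^{V+uU}(g_1,\dots,g_r)=-\beta\,\kappa_{r+1}^{V+uU}(g_1,\dots,g_r,U).\tag{7}$$
For convex $V$ and $r=2,3,4$, (2) and Hölder's inequality give
$$|\kappa_r^V(g_1,\dots,g_r)|\le C\sigma^r\|g_1\|\cdots\|g_r\|,\tag{8}$$
with $C=1$ when $r=2$. In particular, if $V$ and $V'$ are convex and $\|\varphi\|\le1$, then
$$|\pi[V](\varphi)-\pi[V'](\varphi)|\le\eta\|V-V'\|.\tag{9}$$

The upper bound rests on two lemmas. The first is a standard bound for the benchmark (compare [11]).

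**Lemma 2.** *For every $T'\le T$,*
$$\sum_{t=1}^{T'}\pi_{t-1}(\bar f_t)-\min_u\bar F_{T'}(u)\le\frac1{2\eta}+\frac\eta2\Big(T'+\frac{4m\lambda}{\gamma^2}\Big)+\frac2T.$$

*Proof.* See Appendix A.1. □

**Lemma 3.** *Run Algorithm 1 with $\gamma=1/(12H\sqrt\lambda)$ and any $\eta>0$. Then $|\mathbb E\varphi(x_{j,t+1})-\pi_t(\varphi)|\le C\eta$ for all $j$ and $t$ and all $\varphi$ with $\|\varphi\|\le1$.*

*Proof.* See Appendix A.2. □

Apply Lemma 3 with $\varphi=\bar f_{t+1}$ and $\eta=(T'+m\lambda^2H^2)^{-1/2}$. By Lemma 2, the regret over $T'$ slots is at most
$$C\big(\sqrt{T'}+\lambda H\sqrt m\big).\tag{10}$$

*Sampling from stale data.* Alternatively, let node $j$ draw $x_{j,t+1}$ from $\pi[V]$, where $V=\frac1N\sum_iF_{i,S_i(s)}$ and $s=S_j(t)$. For $i\ne j$ and $s\ge1$, we have $G_i(s)\le1+G_i(s-1)$. Under both types, $G_i(s-1)$ is independent of the event $S_j(t)=s$. Hence (3) gives $\mathbb E\|V-\bar F_t\|\le2\tau$. By (9) and Lemma 2, with $\eta=(\tau T)^{-1/2}$ and $\gamma^2=m\lambda$,
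$$R^\star\le C\sqrt{\tau T}.\tag{11}$$
For type (II), (10) and (11) prove the upper bound.

*Frames.* For type (I), group the slots into $T'=\lceil T/\ell\rceil$ frames of integer length $\ell\le\tau$, padding with zero costs. To serve node $j$, run Algorithm 1 on the following virtual network.

- A node's cost in virtual slot $k$ is its average cost in frame $k$.
- A node $i\ne j$ is active in virtual slot $k$ if it is active at some time in frame $k+1$.
- Node $j$ is active in virtual slot $k$ if it is active at some time in frame $k+2$.

The reports for virtual slot $k$ can then be delivered before the reply to $j$, which arrives by the end of frame $k+2$. Node $j$ plays its next virtual action throughout frame $k+3$, and draws from $\pi_0$ in the first three frames. By (9), this lag of two virtual slots adds at most $2\eta$ to the error in Lemma 3.

The virtual nodes are independent and satisfy (I) with
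$$\tau'=\big(1-(1-1/\tau)^\ell\big)^{-1}\le\min\{\tau,\,2\tau/\ell\}.$$
We may keep the same $\lambda$, since the proof of Lemma 3 needs only $\tau'\le T$. Multiplying (10) by $\ell$ gives
$$R^\star\le C\Big(\sqrt{\ell T}+\lambda\tau\sqrt m+\frac{\lambda^2\tau^2\sqrt m}{N\ell}\Big).$$
Let $\ell_0=\big(\lambda^2\tau^2\sqrt m/(N\sqrt T)\big)^{2/3}$. If $\lceil\ell_0\rceil\le\tau$, take $\ell=\lceil\ell_0\rceil$. Otherwise $\tau\le\ell_0+1$, and we use (11). In both cases
$$R^\star\le C\big(\sqrt T+\lambda\tau\sqrt m+\sqrt{\ell_0T}\big),\qquad \sqrt{\ell_0T}=\lambda^{2/3}\big(\tau^2T\sqrt m/N\big)^{1/3}.$$
Together with (11), this proves the upper bound. The lower bound is proved in Appendix A.3.

### A.1. Proof of Lemma 2

Let $M_t$ be the normalizing constant of $\pi_t$. By (2),
$$\log(M_t/M_{t-1})=\log\pi_{t-1}\big(e^{-\beta\bar f_t}\big)\le-\beta\pi_{t-1}(\bar f_t)+\beta\eta/2.$$
Summing gives $\sum_{t\le T'}\pi_{t-1}(\bar f_t)\le\beta^{-1}\log(M_0/M_{T'})+\eta T'/2$.

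Clearly $M_0\le\operatorname{vol}(\mathcal X)$. Let $u$ minimize $\bar F_{T'}$, and let $\delta=T^{-2}$. The set $(1-\delta)u+\delta\mathcal X\subseteq\mathcal X$ has volume $\delta^m\operatorname{vol}(\mathcal X)$. On this set, $\bar F_{T'}\le\bar F_{T'}(u)+2\delta T$ and $\|x\|_2\le1$. Therefore
$$\frac1\beta\log\frac{M_0}{M_{T'}}\le\bar F_{T'}(u)+\frac2T+\frac1{2\eta}+\frac{2m\log T}\beta.$$
Substituting $\beta=\gamma^2/\eta$ finishes the proof.

### A.2. Proof of Lemma 3

Condition on $S_j(t)=s$, which fixes $\omega$. If $s=0$, the action has distribution $\pi_0$ and there is no error to estimate, so let $s\ge1$. Under both types, the pair $(V,g)$ formed in slot $s$ is independent of the conditioning event. For type (I), it depends only on the other nodes. For type (II), it depends only on slots before $s$.

Define
$$\Psi(V,W)=\pi[V](\varphi)-\beta\kappa_2^V(\varphi,W).$$

*Step 1: clipping.* Given $(V,g)$, the mean of $\varphi(x_{j,t+1})$ is
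$$\pi[V](\varphi)+\tfrac12\mathbb E\big[\operatorname{clip}(\omega\xi)(\varphi(X)-\varphi(X'))\big].$$
Without the clipping, this equals $\Psi(V,\omega g)$.

Let $Q$ be the sum of the coefficients of $g$ in (5), so that $\|g\|\le Q\le\tau$ and $Q$ is determined by the schedule. Put $w=\gamma\tau Q$. Given the schedule, (2) yields $\Pr(|\omega\xi|>u)\le2e^{-u^2/(4w^2)}$, and hence
$$\mathbb E(|\omega\xi|-1)_+^2\le\int_0^\infty4u\,e^{-(1+u^2)/(4w^2)}\,du=8w^2e^{-1/(4w^2)}.$$
Also $\mathbb E(\varphi(X)-\varphi(X'))^2\le2\sigma^2$. By the Cauchy–Schwarz inequality, clipping changes the mean by at most
$$2\sigma we^{-1/(8w^2)}\le2\eta\tau^2e^{-1/(8w^2)}.$$

For type (II), $Q\le1$. For type (I), $NQ/\tau$ is a sum of independent variables in $[0,1]$ with total mean $N/\tau$. Thus $\mathbb Ee^{NQ/\tau}\le e^{2N/\tau}$, and
$$\Pr\big(\tau Q>2\tau+u\tau^2/N\big)\le e^{-u}.\tag{12}$$
In both cases, $\tau Q\le3H$ except with probability $e^{-3\lambda}$, and then $w\le1/(4\sqrt\lambda)$. The expected clipping error is thus at most $2\eta\tau^2(e^{-2\lambda}+e^{-3\lambda})\le\eta$.

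*Step 2: a Taylor bound.* Suppose that $V$ and $V+U$ are convex, and write
$$\Psi(V+U,W+Z)=\Psi(V+U,W)-\beta\kappa_2^{V+U}(\varphi,Z).$$
Using (7) and (8), expand the first term in $U$ with a second-order remainder, and the second with a first-order remainder. Since $\beta^2\sigma^3=\eta\gamma$, we obtain
$$\big|\Psi(V+U,W+Z)-\Psi(V,W)-\mathcal L_{V,W}(U,Z)\big|\le C\eta\gamma\Big((1+\gamma\|W\|)\|U\|^2+\|U\|\|Z\|\Big),\tag{13}$$
where $\mathcal L_{V,W}$ is linear. The same expansion of $\pi_s(\varphi)$ around $\bar F_{s-1}$ gives
$$\big|\Psi(\bar F_{s-1},\omega\bar f_s)-\big(\pi_{s-1}+\omega(\pi_s-\pi_{s-1})\big)(\varphi)\big|\le C\eta\gamma\tau\le C\eta.\tag{14}$$

*Step 3: type (I).* We use Lindeberg's replacement method. The pair $(V,\omega g)$ is obtained from $(\bar F_{s-1},\omega\bar f_s)$ by adding, for each $i\ne j$ in turn,
$$U_i=\frac1N\big(\mathcal E_{i,s-1}F_{i,\cdot}-F_{i,s-1}\big),\qquad Z_i=\frac\omega N\Big(\frac{\mathbf 1_{i\in\mathcal A_s}}{p_i(s,s)}-1\Big)f_{i,s}.$$
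These pairs are independent and, by Lemma 1, centered. The linear terms in (13) therefore have mean zero.

Every intermediate first argument is convex. Every intermediate second argument $W$ is a combination of the $f_{k,s}$ with nonnegative weights whose sum has mean $\omega$. Hence $\gamma\mathbb E\|W\|\le1$, and $W$ is independent of the next pair.

We have $\|U_i\|\le(\tau+G_i(s-1))/N$, so (3) gives $\mathbb E\|U_i\|^2\le C\tau^2/N^2$. Since $p_i(s,s)\ge1/\tau$, it also gives
$$\mathbb E[G_i(s-1)\mid i\in\mathcal A_s]\le\sum_{k\ge1}\min\{1,\tau e^{-k/\tau}\}\le\tau(1+\log\tau)\le\lambda\tau.$$
Consequently $\mathbb E\|U_i\|\|Z_i\|\le C\lambda\tau^2/N^2$. Summing (13) over $i$,
$$\big|\mathbb E\Psi(V,\omega g)-\Psi(\bar F_{s-1},\omega\bar f_s)\big|\le C\eta\gamma\lambda\tau^2/N\le C\eta.$$
By Step 1 and (14), the conditional mean of $\varphi(x_{j,t+1})$ is within $C\eta$ of $(\mathcal E_{j,t}\pi)(\varphi)$. Averaging over $s$ and applying Lemma 1 proves the claim.

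*Step 4: type (II).* Here $\omega=\tau$, and $g$ is independent of $V$ with mean $\bar f_{s-1}$. Since $\Psi$ is affine in its second argument, $\mathbb E\Psi(V,\tau g)=\mathbb E\Psi(V,\tau\bar f_{s-1})$.

Let $e_{i,r}=\mathcal E_{i,r}F_{i,\cdot}-F_{i,r}$ and $J_{i,r}=\tau f_{i,r}-e_{i,r-1}$. Checking the active and idle cases separately shows that
$$e_{i,r}=(1-1/\tau)e_{i,r-1}+(\mathbf 1_{i\in\mathcal A_r}-1/\tau)J_{i,r}.$$
Therefore
$$V=\bar F_{s-2}+\sum_{r=1}^{s-2}(1-1/\tau)^{s-2-r}d_r,\qquad d_r=\frac1N\sum_i(\mathbf 1_{i\in\mathcal A_r}-1/\tau)J_{i,r}.$$
The $d_r$ are martingale differences. The partial sums, including $\bar F_{s-2}$, are conditional expectations of $V$, and so are convex.

The $J_{i,r}$ are independent of $\mathcal A_r$, and $\mathbb E\|J_{i,r}\|^2\le16\tau^2$ by (3). Moreover, $\frac1N\sum_i|\mathbf 1_{i\in\mathcal A_r}-1/\tau|\le2/\tau$. Minkowski's inequality, applied conditionally on $\mathcal A_r$, gives $\mathbb E\|d_r\|^2\le64$. The expected squared Lipschitz constants of the increments thus sum to at most $64\tau$.

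Applying (13) to each increment, with $W=\tau\bar f_{s-1}$ and $Z=0$, gives
$$\big|\mathbb E\Psi(V,\tau\bar f_{s-1})-\Psi(\bar F_{s-2},\tau\bar f_{s-1})\big|\le C\eta\gamma\tau\le C\eta.$$
Now use Step 1, (14) with $s-1$ in place of $s$, and Lemma 1 for the sequence $r\mapsto\pi_{r-1}$. They show that $\mathbb E\varphi(x_{j,t+1})$ is within $C\eta$ of $\pi_{t-1}(\varphi)$. By (9), the latter is within $\eta$ of $\pi_t(\varphi)$.

### A.3. Proof of the lower bound

We adapt the usual construction with blocks of repeated costs [3]. Fix a node $j$ and an integer $1\le\ell\le T$. Let
$$n=\lfloor T/\ell\rfloor,\qquad d=\min\{m,n\},\qquad k=\lfloor n/d\rfloor,$$
so that $dk\ell\ge T/4$. Split the first $dk\ell$ slots into blocks of length $\ell$, and assign $k$ blocks to each of the first $d$ coordinates.

Each block receives an independent uniform sign $\varepsilon$. In a block assigned to coordinate $a$, every node other than $j$ has cost $|x^{(a)}-\varepsilon/\sqrt d|$. All remaining costs are zero.

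Put $p=K/\tau$. Under both types, $\Pr(i\in\mathcal A_r,\ j\in\mathcal A_s)\le p^2$ for $i\ne j$. By union bounds, the probability that both $j$ and some other node are active during a given block is at most
$$\theta=\min\{p\ell,\ Np^2\ell^2\}.$$
Outside this event, the actions of $j$ in the block are independent of its sign. For every $x$, the mean of $|x^{(a)}-\varepsilon/\sqrt d|$ over $\varepsilon$ is at least $1/\sqrt d$. Costs are nonnegative, so the expected global cost of node $j$ is at least $\frac{N-1}N\ell\sqrt d\,k(1-\theta)$.

Let $\Sigma_a$ be the sum of the signs assigned to coordinate $a$. The point with coordinates $\operatorname{sign}(\Sigma_a)/\sqrt d$ for $a\le d$, and zero otherwise, lies in the unit ball. Its cost is $\frac{N-1}N\frac\ell{\sqrt d}\sum_a(k-|\Sigma_a|)$. Since $\mathbb E\Sigma_a^2=k$ and $\mathbb E\Sigma_a^4\le3k^2$, Hölder's inequality gives $\mathbb E|\Sigma_a|\ge\sqrt{k/3}$. If $\theta\sqrt k\le1/4$, some fixed choice of signs therefore gives
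$$R_j\ge\tfrac12\ell\sqrt{dk}\,\big(3^{-1/2}-\theta\sqrt k\big)\ge\sqrt{\ell T}/13.\tag{15}$$

For $\ell=1$, the action precedes the cost, so we may take $\theta=0$. This gives $R^\star\ge\sqrt T/13$.

In general, $k\le\max\{1,T/(m\ell)\}$. The condition $\theta\sqrt k\le1/4$ thus holds whenever
$$\ell\le\min\Big\{\frac1{4p},\ \max\Big\{\frac m{16p^2T},\ \Big(\frac m{16N^2p^4T}\Big)^{1/3}\Big\}\Big\}.$$
The right side is at least $c\Gamma^2/T$ for some $c\in(0,1]$ depending only on $K$. If $c\Gamma^2/T\ge1$, use (15) with $\ell=\lfloor c\Gamma^2/T\rfloor\le\tau$. Otherwise $\Gamma\le\sqrt{T/c}$, and the bound for $\ell=1$ suffices.

## B. PROOF OF THEOREM 2

The measure (6) is exactly unbiased. The difficulty is that it combines exponentially many distributions, with coefficients of both signs that can be exponentially large. The next lemma shows that these terms nearly cancel.

Let $(q,\rho)=(4\lambda,400H)$ for the parameters of parts (a)–(c). Let $(q,\rho)=(\infty,42\tau^2)$ for the final claim, where $\beta\le1/(336\tau^2)$. A ratio of measures denotes the ratio of their densities.

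**Lemma 4.** *Let $\mu=\pi[V]$ with $V$ convex. Suppose that $\|\frac1N\sum_iF_{i,r_i}-V\|\le\Delta\le\rho/2-1$, and let $b_1,\dots,b_N\in[0,\tau]$. Then, for every $k$,*
$$\Big\|\frac{\prod_i(1+b_i\nabla_i)\pi\langle\mathbf r\rangle}{\mu}-1\Big\|_{L^q(\mu)}\le\frac{4\Delta+22\tau}\rho,\qquad \Big\|\frac{\nabla_k\prod_{i\ne k}(1+b_i\nabla_i)\pi\langle\mathbf r\rangle}{\mu}\Big\|_{L^q(\mu)}\le\frac{16}{N\rho}.$$

*Proof.* See Appendix B.1. □

*Unbiasedness.* Condition on the activity of node $j$, and suppose $s\ge1$. Let $\mathbf s^k$ have its first $k$ coordinates equal to $s$ and the others equal to $s-1$. The nodes are independent, so Lemma 1 applies to (6) one coordinate at a time. The conditional mean of $Y$ is
$$\pi_{s-1}+\omega\sum_{k=1}^N\nabla_k\pi\langle\mathbf s^k\rangle=\pi_{s-1}+\omega(\pi_s-\pi_{s-1}).$$
Set $Y=\pi_0$ when $s=0$. By (4) and Lemma 1, $\mathbb EY=\pi_t$.

Since $Y$ has mass one, its normalized positive part is at distance $2Y^-(\mathcal X)$ from it, where $Y^-$ is the negative part. Hence
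$$\big\|\operatorname{Law}(x_{j,t+1})-\pi_t\big\|_1\le2\,\mathbb EY^-(\mathcal X).\tag{16}$$

*The negative part.* Keep the same conditioning, and with the convention of (6) for node $j$, let
$$\Delta=\frac1N\sum_i\big(s-S_i(s-1)\big),\qquad Q=\frac1N\sum_{k\in\mathcal A_s}\frac1{p_k(s,s)}.$$
Each term of (6) has one of the two forms in Lemma 4, at a point $\mathbf r$ with $S_i(s-1)\le r_i\le s$ for all $i$. Taking $\mu=\pi_s$ gives, when $\Delta\le\rho/2-1$,
$$\|Y/\pi_s-1\|_{L^q(\pi_s)}\le(4\Delta+22\tau+16\tau Q)/\rho.\tag{17}$$

By (3), $s-S_i(s-1)$ is stochastically dominated by one plus an exponential variable with mean $\tau$. Independence then gives $\mathbb Ee^{N\Delta/(2\tau)}\le(2e^{1/2})^N\le e^{2N}$, so
$$\Pr(\Delta>4\tau+10\lambda\tau/N)\le e^{-5\lambda}.$$
Together with (12), this shows that $\Delta\le10H$ and $\tau Q\le5H$ except with probability $2e^{-5\lambda}$.

On this event, (17) is at most $142/400<1/e$. Since $|y|\le|y-1|^q$ for $y<0$, it follows that $Y^-(\mathcal X)\le e^{-q}=e^{-4\lambda}$.

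Off this event, apply Lemma 4 to each term separately, with $\mu=\pi\langle\mathbf r\rangle$ at that term's own point and $\Delta=0$. Since $Q\le\tau$, we obtain
$$\|Y\|_1\le1+(22\tau+16\tau Q)/\rho\le2\tau.$$
Hence (16) is at most $2e^{-4\lambda}+8\tau e^{-5\lambda}\le T^{-4}$. The same argument applies to $z_{t+1}$. This proves (a).

*Regret.* Each cost varies by at most $2$ on $\mathcal X$. By (a), Lemma 2 and the choice of $\eta$,
$$R_j\le\sqrt{T+4m\lambda/\gamma^2}+3/T\le\sqrt{T+Cm\lambda^2H^2}.$$

For the converse we use the argument of [15]. Give all nodes the cost $v_t^\top x$, where $v_t$ is a unit vector orthogonal to $\mathbb Ex_{j,t}$ and to $\sum_{r<t}v_r$. Such a vector exists when $m\ge3$. The mean $\mathbb Ex_{j,t}$ is a deterministic function of the earlier costs, so this defines a fixed cost sequence. Node $j$ has expected cost zero, while the best point of the ball has cost $-\|\sum_tv_t\|_2=-\sqrt T$. This proves (b).

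*Consensus.* Let $\bar x$ be the mean of $\pi_{t-1}$. By (2), applied to each coordinate, and by (a), both $\mathbb E\|x_{j,t}-\bar x\|_2^2$ and $\mathbb E\|z_t-\bar x\|_2^2$ are at most $m\sigma^2+4T^{-4}$. Since $T\sigma^2\le\gamma^{-2}$,
$$\sum_{t=1}^T\mathbb E\|x_{j,t}-z_t\|_2^2\le4m\gamma^{-2}+16\le Cm\lambda H^2.$$
This proves (c).

*Exact simulation.* With bounded idle periods, $\Delta\le\tau$ and $Q\le\tau$ always hold. For $(q,\rho)=(\infty,42\tau^2)$, the right side of (17) is then at most $1$. Thus $Y\ge0$ always, and (16) vanishes.

### B.1. Proof of Lemma 4

Let $g_0=\frac1N\sum_iF_{i,r_i}-V$, and let $g_i=f_{i,r_i}/N$ for $i\in\mathcal N$. For $\zeta\in\mathbb C^{N+1}$, define
$$W_\zeta=\sum_{i=0}^N\zeta_i\big(g_i-\mu(g_i)\big),\qquad \Phi(\zeta)=\frac{e^{-\beta W_\zeta}}{\mu(e^{-\beta W_\zeta})}.$$
For real $\zeta$, $\Phi(\zeta)$ is the density of $\pi[V+\sum_i\zeta_ig_i]$ with respect to $\mu$. We claim that the denominator does not vanish and
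$$\|\Phi(\zeta)\|_{L^q(\mu)}\le2\qquad\text{whenever }\sum_{i=0}^N|\zeta_i|\,\|g_i\|\le\rho.\tag{18}$$

If $q=\infty$, then $|\beta W_\zeta|\le2\beta\rho\le1/4$. The denominator has modulus at least $2-e^{1/4}$, and $|\Phi|\le e^{1/4}/(2-e^{1/4})\le2$.

If $q=4\lambda$, then $\gamma\rho=1/(4\sqrt q)\le1/8$. By (2), the numerator has $L^q$ norm at most $e^{q\gamma^2\rho^2/2}=e^{1/32}$. The inequality $|e^{-y}-1|\le|y|\max\{1,e^{-\operatorname{Re}y}\}$, together with Cauchy–Schwarz and (2), gives
$$\big|\mu(e^{-\beta W_\zeta})-1\big|\le\gamma\rho\big(1+e^{2\gamma^2\rho^2}\big)^{1/2}\le1/4.$$
This proves (18). In particular, $\Phi$ is holomorphic in $\zeta$ on a neighborhood of that region.

Let $I\subseteq\mathcal N$ have size $l\ge1$, and write $\nabla_I=\prod_{i\in I}\nabla_i$. The density $\nabla_I\pi\langle\mathbf r\rangle/\mu$ is the integral of the mixed derivative $\partial_I\Phi$ over $(\zeta_i)_{i\in I}\in[-1,0]^I$, with $\zeta_0=1$ and the other coordinates zero.

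At these points, $\sum_i|\zeta_i|\|g_i\|\le\Delta+1\le\rho/2$. So (18) holds on the polydisc of radius $N\rho/(2l)$ around each of them, in the coordinates of $I$. Cauchy's integral formula and Minkowski's inequality yield
$$\big\|\nabla_I\pi\langle\mathbf r\rangle/\mu\big\|_{L^q(\mu)}\le2\Big(\frac{2l}{N\rho}\Big)^l.\tag{19}$$
Likewise, for $\Delta>0$, integrate $\partial_0\Phi$ over $\zeta_0\in[0,1]$ with all other coordinates zero, using discs of radius $\rho/(2\Delta)$. This gives
$$\big\|\pi\langle\mathbf r\rangle/\mu-1\big\|_{L^q(\mu)}\le4\Delta/\rho,\tag{20}$$
which is trivial for $\Delta=0$.

Now expand the products over subsets $I$. There are at most $N^l/l!$ subsets of size $l$, and each has a coefficient of at most $\tau^l$. Put $a=2e\tau/\rho\le1/2$, and note that
$$\frac{l^l}{l!}\le\frac{(l+1)^l}{l!}=\prod_{i=1}^l\Big(1+\frac1i\Big)^i\le e^l.$$
By (19), the nonempty subsets contribute at most $2\sum_{l\ge1}a^l\le4a\le22\tau/\rho$ to the first expression in the lemma. Adding (20) proves the first inequality.

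The second expression is at most
$$\sum_{l\ge0}\frac{(N\tau)^l}{l!}\,2\Big(\frac{2(l+1)}{N\rho}\Big)^{l+1}\le\frac4{N\rho}\sum_{l\ge0}(l+1)a^l\le\frac{16}{N\rho},$$
which proves the second inequality.

## C. REFERENCES

[1] J. Matamoros, "Asynchronous online ADMM for consensus problems," in *Proc. IEEE ICASSP*, 2017.

[2] H. Wang and A. Banerjee, "Online alternating direction method (longer version)," arXiv:1306.3721, 2013.

[3] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, vol. 48, no. 7, 2002.

[4] K. Quanrud and D. Khashabi, "Online learning with adversarial delays," in *Proc. NIPS*, 2015.

[5] A. Ryabchenko, I. Attias, and D. M. Roy, "A reduction from delayed to immediate feedback for online convex optimization with improved guarantees," arXiv:2602.02634, 2026.

[6] Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos, "Multi-agent online optimization with delays: Asynchronicity, adaptivity, and optimism," *J. Mach. Learn. Res.*, vol. 23, 2022.

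[7] H. Qiu, M. Zhang, and J. Achddou, "Decentralized online convex optimization with unknown feedback delays," arXiv:2601.07901, 2026.

[8] J. Achddou, N. Cesa-Bianchi, and H. Qiu, "Distributed online optimization with stochastic agent availability," arXiv:2411.16477, 2024.

[9] V. Kanade, Z. Liu, and B. Radunović, "Distributed non-stochastic experts," in *Proc. NIPS*, 2012, arXiv:1211.3212.

[10] S. Geulen, B. Vöcking, and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," in *Proc. COLT*, 2010, pp. 132–143.

[11] N. Agarwal, S. Kale, K. Singh, and A. Thakurta, "Improved differentially private and lazy online convex optimization," arXiv:2312.11534, 2023.

[12] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Comm. Math. Phys.*, vol. 214, pp. 547–563, 2000.

[13] E. Nummelin, "A splitting technique for Harris recurrent Markov chains," *Z. Wahrsch. Verw. Gebiete*, vol. 43, pp. 309–318, 1978.

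[14] K. H. Schlag, "Why imitate, and if so, how? A boundedly rational approach to multi-armed bandits," *J. Econ. Theory*, vol. 78, pp. 130–156, 1998.

[15] J. Abernethy, P. L. Bartlett, A. Rakhlin, and A. Tewari, "Optimal strategies and minimax lower bounds for online convex games," in *Proc. COLT*, 2008.
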